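# Optimal player sampling for Nash equilibrium finding in large random games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a game with many players, a solver may evaluate the gradient of one player at a time. We determine how much this can save, and with which schedule, on strongly monotone games with Gaussian interactions and convex penalties or constraints. As the number $n$ of players grows, the best algorithm needs $(C_\star+o(1))\,n\log(1/\varepsilon)$ single-player gradients, for an explicit constant $C_\star$. The lower bound covers every adaptive randomized algorithm. It is attained by visiting each player periodically, with a period set by that player's sensitivity. Among schedules fixed in advance, the cyclic order is optimal at every budget. Its rate is more than twice that of uniform sampling, which is slower than using full gradients. On unconstrained quadratic games, no algorithm improves on the cyclic order. Zero-sum games and convex minimization are special cases.

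---

Jelassi et al. (2020) proposed to speed up extra-gradient by updating only a few players at each step. Their guarantees concern random sampling, yet their best results, on random quadratic games and on GANs, came from a cyclic schedule. They investigated this by computing spectral radii numerically. Their work leaves three questions. Does the advantage of cycling belong to one method, or to the problem? Is there a better schedule? How much can player sampling gain at all?

We answer these questions for their Gaussian matrix ensemble, in the limit of many players. The answers follow from one principle: *whatever the algorithm does, its uncertainty about the influence of the opponents on a player is at least its global error at the time that player was last queried.*

- We give an algorithm that turns this inequality into an equality, for fixed and adaptive schedules (§3.2).
- We find the smallest error achievable at every budget with full gradients, with uniform sampling, and with any schedule fixed in advance. The cyclic order is the best of these (§4.1).
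- We find the query complexity over all algorithms, including its leading constant (§4.2). Adapting the schedule gains nothing on quadratic games, and gains an unbounded factor on non-smooth ones (§5).

**Table 1.** The best algorithm of each class needs $(C+o(1))\,n\log(1/\varepsilon)$ queries, as $n\to\infty$ and then $\varepsilon\to0$. Here $D$ is the sensitivity of a typical player, $\lambda=\mathbb E D^2<1$, and $\varphi(x)=(e^x-1)/x$.

| Choice of players | Constant $C$ |
|---|---|
| Independent and uniform | $C_{\rm unif}=1/(1-\lambda)$ |
| All players at once | $C_{\rm full}=1/\log(1/\lambda)$ |
| Fixed in advance (cyclic is best) | $C_{\rm cyc}=1/\varphi^{-1}(1/\lambda)$ |
| **Unrestricted** | $C_\star=\min\{\mathbb E[1/x(D)]:\ \mathbb E[D^2\varphi(x(D))]\le1\}$ |

## 2 Related work

**Cyclic and random updates.** Worst-case upper bounds for block methods on variational inequalities are given by Song and Diakonikolas (2021), Diakonikolas (2024) and Wei et al. (2026). In minimization, cyclic coordinate descent can be much slower than its randomized version (Sun and Ye, 2021), and faster on special matrices (Gürbüzbalaban et al., 2017). A factor of two between sequential and simultaneous updates is classical for consistently ordered linear systems (Young, 1954) and in decoding (Sharon et al., 2007). These works analyse given iterations, whereas we optimize over all algorithms.

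**Average-case optimality.** Pedregosa and Scieur (2020) and Domingo-Enrich et al. (2021) find optimal full-gradient polynomial methods for unconstrained random quadratics and games. In statistical estimation, Celentano et al. (2020) and Montanari and Wu (2022) show that approximate message passing (AMP) is optimal among Lipschitz methods making a bounded number of matrix–vector products. Our algorithms may use order $n$ different query points, which can span the whole space, and may pick players by any rule. This calls for a different lower-bound argument.

**Message passing.** Our algorithm is of AMP type. Its analysis uses the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), in the elliptic form of Gueddari et al. (2024), who also establish equations of type (1) for Lotka–Volterra equilibria. The Brownian parametrization follows Montanari (2019). The closest work is Rossetti et al. (2024). They derive the state evolution of AMP with partial updates, including the correction with memory, and observe numerically that round-robin updates are the most efficient of three schedules for spiked matrices. Our contributions are the lower bounds and the optimal schedule.

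The lower bound uses the cavity method of statistical physics and a symmetric version of the reweighting theorem of Cohen et al. (2015). The final scheduling problem resembles that of Ammar and Wong (1987).

## 3 Solving random games with single-player gradients

### 3.1 Games and algorithms

We write $\langle x,y\rangle_n=x\cdot y/n$ and $\|x\|_n=\|x\|/\sqrt n$. Scalar functions act coordinatewise.

**Definition 1.** Player $i\in[n]$ chooses $\theta^i\in\mathbb R$ and has loss
$$\ell_i(\theta)=\theta^i(A\theta)^i-b^i\theta^i+r(\theta^i).$$
The vector $b$ is standard Gaussian. The matrix $A$ is independent of $b$ and has zero diagonal. The pairs $(A_{ij},A_{ji})_{i<j}$ are independent centered Gaussians with variances $1/n$ and correlation $\tau\in[-1,1]$.

Up to scaling and the diagonal, $A$ is the mixture of a symmetric and a skew matrix used by Jelassi et al. The interactions are zero-sum for $\tau=-1$. For $\tau=1$ the game has a potential.

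**Assumption 1.** The function $r:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed and $\mu$-strongly convex, its domain has non-empty interior, and $\mu>\sqrt{2(1+\tau)}$.

With probability tending to one, the game is then strongly monotone and has a unique equilibrium $\theta_\star$. The functional Nash error is $\mathrm{Err}_N(\theta)=\sum_i[\ell_i(\theta)-\min_z\ell_i(z,\theta^{-i})]$.

**Queries.** An algorithm knows $r,\tau,b$ and has a random seed. At step $t$ it picks a point $x_t\in\mathbb R^n$ and a non-empty batch $\mathcal P_t\subset[n]$, as arbitrary measurable functions of what it has seen. It receives $(Ax_t)^i$ for $i\in\mathcal P_t$, at a cost of $|\mathcal P_t|$ queries. It finally returns a point $\hat\theta$.

The algorithm is *oblivious* if its batches depend only on the seed. It is *uniform* if they are independent uniform singletons, and *full* if they all equal $[n]$. Query points are adaptive in every case. For a class of algorithms, $K(\varepsilon)$ is the infimum of the $\rho$ such that $\rho n$ queries suffice to obtain $\|\hat\theta-\theta_\star\|_n^2\le\varepsilon$ with probability tending to one.

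**A typical player.** Consider the following equations in $(q,\chi)\in(0,\infty)\times(0,1)$:
$$\eta=(\partial r-\tau\chi\,\mathrm{id})^{-1},\qquad Y\sim\mathcal N(0,1+q),\qquad q=\mathbb E\,\eta(Y)^2,\qquad \chi=\mathbb E\,\eta'(Y).\tag{1}$$
We call $D=\eta'(Y)$ the *sensitivity* and set $\lambda=\mathbb ED^2$.

**Lemma 1.** Equations (1) have a solution. The function $\eta$ is non-decreasing and Lipschitz, and $0<\lambda<1$.

We fix a solution. Proposition 1 below implies that it is unique. With $\xi\sim\mathcal N(0,1)$ and $w\in[0,q]$, define
$$\eta_w(h)=\mathbb E\,\eta(h+\sqrt w\,\xi),\qquad \Psi(h,w)=\operatorname{Var}\eta(h+\sqrt w\,\xi),\qquad \Phi(w)=\mathbb E_{h\sim\mathcal N(0,1+q-w)}\Psi(h,w).$$

Let $(B_s)_{s\le q}$ be a Brownian motion started from $B_0\sim\mathcal N(0,1)$, and take $Y=B_q$. The martingale $M_s=\eta_{q-s}(B_s)$ satisfies $dM_s=D_s\,dB_s$, where $D_s=\mathbb E[D\mid B_s]$. Hence
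$$\Phi(w)=\int_{q-w}^q\mathbb ED_s^2\,ds .$$
So $\Phi$ is increasing and $\lambda$-Lipschitz, and $\Phi(w)/w\to\lambda$ as $w\to0$.

### 3.2 Message passing with player sampling

**Designs.** A design prescribes when a typical player is queried. It consists of finitely many indicators $J_t\in\{0,1\}$. Starting from $\sigma_0=0$, set
$$e_t=q-\mathbb EM_{\sigma_t}^2,\qquad s_t=q-e_{t-1},\qquad \sigma_t=\begin{cases}s_t&\text{if }J_t=1,\\ \sigma_{t-1}&\text{otherwise.}\end{cases}\tag{2}$$
Here $J_t$ is an almost surely continuous function of an independent uniform label $U\in[0,1]$, of $B_0$, and of the values $B_{s_u}$ at the steps $u<t$ with $J_u=1$.

By induction, $(s_t)$ is non-decreasing and $(\sigma_t)$ is a non-decreasing sequence of stopping times. Thus $e_t=\mathbb E(M_q-M_{\sigma_t})^2$. For $1\le u\le t$, let
$$\chi_{t,u}=\mathbb E\big[D\,\mathbf 1\{J_u=1,\ J_{u+1}=\dots=J_t=0\}\big].$$

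**Algorithm 1.**

1. Draw independent uniform labels $U^i$ and set $\theta_0=\eta_q(b)$.
2. At step $t$, let $\mathcal P_t$ contain the players for which the rule $J_t$, applied to $U^i$, $b^i$ and their observed values $y_u^i$, equals one.
3. For $i\in\mathcal P_t$, query $(A\theta_{t-1})^i$ and set
$$y_t^i=b^i-(A\theta_{t-1})^i-\tau\sum_{u<t}\chi_{t-1,u}\,\theta_{u-1}^i,\qquad \theta_t^i=\eta_{e_{t-1}}(y_t^i).\tag{3}$$
The other players keep their strategies.

The sum in (3) removes the opponents' reactions to the past strategies of player $i$. Unlike an extrapolation step, it costs no query.

**Proposition 1.** For every design and every fixed $t$, in probability,
$$\|\theta_t-\theta_\star\|_n^2\to e_t,\qquad |\mathcal P_t|/n\to\mathbb EJ_t .$$
Moreover, the empirical law of $(b^i,\theta_\star^i)_i$ converges in probability, in the Wasserstein distance $W_2$, to the law of $(B_0,\eta(Y))$.

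## 4 Optimal convergence for random games

### 4.1 Schedules fixed in advance

For a random age $Z>0$, consider the equation
$$e(\rho)=\mathbb E\,\Phi\big(e(\rho-Z)\big)\quad(\rho\ge0),\qquad e(\rho)=q\quad(\rho<0).\tag{4}$$
Its right side is an order-preserving contraction on $[0,q]$-valued functions. It therefore has a unique solution, which is non-increasing. We write $e_{\rm cyc}$, $e_{\rm unif}$ and $e_{\rm full}$ for the solutions when $Z$ is uniform on $[0,1]$, exponential with mean one, and equal to one.

**Theorem 1.** Let Assumption 1 hold and fix $\rho>0$. Every algorithm with at most $\rho n$ queries satisfies
$$\|\hat\theta-\theta_\star\|_n^2\ge e(\rho)-o_P(1),$$
where

1. $e=e_{\rm cyc}$ if the algorithm is oblivious, and for every algorithm if $r$ is quadratic on $\mathbb R$;
2. $e=e_{\rm unif}$ if it is uniform;
3. $e=e_{\rm full}$ if it is full.

Algorithm 1, with a cyclic, uniform or full schedule respectively, comes arbitrarily close to each bound.

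**Corollary 1.** For the oblivious, uniform and full classes, $K(\varepsilon)/\log(1/\varepsilon)$ tends to $C_{\rm cyc}$, $C_{\rm unif}$ and $C_{\rm full}$ respectively. Moreover
$$C_{\rm cyc}<C_{\rm full}<C_{\rm unif},\qquad 2C_{\rm cyc}<C_{\rm unif},$$
and both $C_{\rm full}/C_{\rm cyc}$ and $C_{\rm unif}/C_{\rm cyc}$ tend to $2$ as $\lambda\to1$.

The factor two comes from the mean age of the information in use. It is half a pass for the cyclic order, and a whole pass for the other two schedules. The proofs are in §B.4.

### 4.2 Faster rates using adaptive schedules

Define
$$C_\star=\min\Big\{\mathbb E\frac1{x(D)}\ :\ \mathbb E\big[D^2\varphi(x(D))\big]\le1\Big\},\tag{5}$$
where $x$ ranges over measurable functions with values in $(0,\infty]$, and $0\cdot\infty=0$. The minimizer solves $\Lambda D^2\,(1+(x-1)e^x)=1$, with $\Lambda>0$ chosen to make the constraint tight.

**Theorem 2.** Under Assumption 1, the complexity over all algorithms satisfies
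$$\lim_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}=C_\star .$$
The same holds if the goal is $\mathrm{Err}_N(\hat\theta)\le\varepsilon n$.

The constant is approached by Algorithm 1. A few full steps estimate each player's sensitivity. A player of sensitivity $D$ is then queried once each time the logarithm of the error drops by $x(D)$. The proof is in §B.5.

**Size of the constant.** We have
$$\frac{\chi^2}{2(1-\lambda)}\le C_\star\le\frac{\chi^2}{2(1-\lambda)}+\frac{\mathbb P(D>0)}2 .$$
The left inequality follows from $\varphi(x)\ge1+x/2$ and Cauchy–Schwarz. For the right one, use $\varphi(x)<1/(1-x/2)$ on $(0,2)$, and take $1/x=\frac12+\frac{\chi D}{2(1-\lambda)}$ on $\{D>0\}$.

## 5 Smooth and non-smooth applications

**Quadratic games.** For $r(z)=\mu z^2/2$, the sensitivity is the constant $\chi=2/(\mu+\sqrt{\mu^2-4\tau})$. Thus $\lambda=\chi^2$ and $C_\star=C_{\rm cyc}$.

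- For zero-sum interactions and $\mu\to0$, we get $C_\star\sim1/(2\mu)$ and $C_{\rm full}\sim C_{\rm unif}\sim1/\mu$.
- For minimization, the condition number tends to $\kappa=(\mu+2)/(\mu-2)$. As $\kappa\to\infty$, we get $C_\star\sim\sqrt\kappa/8$ and $C_{\rm full}\sim C_{\rm unif}\sim\sqrt\kappa/4$.

**Games with an $\ell_1$ penalty.** For $r(z)=\mu z^2/2+a|z|$, the sensitivity takes only one non-zero value. Then (5) gives $C_\star=\mathbb P(D>0)\,C_{\rm cyc}$, which is the cost of cycling over the active players. The proof of Lemma 1 bounds $q$ uniformly in $a$. Hence $\mathbb P(D>0)=\mathbb P(|Y|>a)\to0$ as $a\to\infty$, and the gain over all oblivious algorithms is unbounded.

## 6 Conclusion

On large random games, the value of a sampling schedule is determined by the age of the gradients it relies on. This explains why cycling wins and identifies the best possible schedule.

The results are asymptotic and concern Gaussian games with scalar strategies. Algorithm 1 uses knowledge of $\tau$, and we do not prove that cyclic extra-gradient itself converges. The lower bounds also hold for oracles with independent additive noise, since an algorithm can simulate such noise. We do not claim that they are tight there.

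---

Appendix A lists the standard facts we use, and Appendix B contains the proofs. Constants $c,C$ do not depend on $n$. For vectors, $o_P(1)$ refers to $\|\cdot\|_n$.

## A Existing results

**(G1) Concentration.** If $G$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $\mathbb P(|f(G)-\mathbb Ef(G)|>a)\le2e^{-a^2/(2L^2)}$.

**(G2) Spectral edges.** Consider an $n\times n$ matrix with zero diagonal and $\mathcal N(0,1/n)$ entries, either independent or independent up to symmetry. Its operator norm tends to $2$ in probability.

**(G3) Adaptive conditioning.** Suppose a standard Gaussian vector is observed through inner products with adaptively chosen vectors. Given the observations, its component orthogonal to their span is standard Gaussian on the orthogonal complement. This also holds at bounded stopping times.

## B Proofs

### B.1 Useful lemmas

**Proof of Lemma 1.** Since $\sqrt{2(1+\tau)}\ge1+\tau$, we have $\bar\lambda:=1/(\mu-\tau)\in(0,1)$. For $\chi\in[0,1]$, the function $\eta$ is well defined, non-decreasing, $1/(\mu-\tau\chi)$-Lipschitz and continuous in $\chi$. Also $\mathbb E\eta'(Y)=\mathbb E[Y\eta(Y)]/(1+q)$. By Brouwer's theorem, the map
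$$(q,\chi)\mapsto\big(\min\{\mathbb E\eta(Y)^2,Q\},\ \min\{\mathbb E\eta'(Y),1\}\big)$$
has a fixed point in $[0,Q]\times[0,1]$.

If $\chi=1$, then $\mathbb E\eta'(Y)\le\bar\lambda<1$, a contradiction. So $\chi=\mathbb E\eta'(Y)<1$ and $\lambda\le\chi/(\mu-\tau\chi)\le\bar\lambda$. Similarly,
$$\mathbb E(\eta(Y)-\eta(0))^2\le\frac{\mathbb E[Y\eta(Y)]}{\mu-\tau\chi}\le\bar\lambda(1+q).$$
Since $\eta(0)$ is bounded in $\chi$, this gives $\mathbb E\eta(Y)^2<Q$ for large $Q$. Finally, $\eta$ is not constant, so $q,\chi,\lambda>0$. ∎

**Gaussian coordinates.** Let $X$ be standard Gaussian in the space of zero-diagonal matrices, with the Frobenius inner product. Choose $\beta,\beta'$ with $\beta^2+\beta'^2=1$ and $2\beta\beta'=\tau$. Put $\mathcal JN=\beta N+\beta'N^\top$, so that we may take $A=\mathcal JX/\sqrt n$.

A superscript $(i)$ means that coordinate $i$ of a vector, or row and column $i$ of a matrix, are set to zero. With $\mathbf e_i$ the $i$-th basis vector, let $L_i(x)=\mathcal J(\mathbf e_i\,x^{(i)\top})$. Then $(Ax)^i=\langle X,L_i(x)\rangle/\sqrt n$, and for $i\ne j$,
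$$\langle L_i(x),L_i(y)\rangle=x^{(i)}\cdot y^{(i)},\qquad \langle L_i(x),L_j(y)\rangle=\tau x^jy^i,\qquad \Big\|\sum_iL_i(x_i)\Big\|_F^2\le2\sum_i\|x_i\|^2.\tag{6}$$

**Stability of the equilibrium.** Let $\nu=(\mu-\sqrt{2(1+\tau)})/2$. By (G2), with probability tending to one,
$$\|A\|_{\rm op}\le3,\qquad (A+A^\top)/2\succeq-(\mu-\nu)I,\qquad \|b\|_n\le2,\tag{7}$$
and each inequality holds with a fixed margin. Under (7), strong monotonicity gives
$$g\in\partial r(z)+Az-b\quad\Longrightarrow\quad\|z-\theta_\star\|\le\|g\|/\nu.\tag{8}$$
Taking $z$ constant shows that $\|\theta_\star\|_n\le C$.

Outside the convex set (7), we redefine $\theta_\star$ by first projecting $(A,b)$ onto that set. By (8), $\theta_\star$ is now a $C$-Lipschitz function of $(X,b)$ everywhere, with $\|\theta_\star\|_n\le C$. The players remain exchangeable.

Assume (7), and let $z=(\partial r)^{-1}(b-A\theta)$ be the best response to $\theta$. Then $A(z-\theta)\in\partial r(z)+Az-b$. Strong convexity gives
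$$\mathrm{Err}_N(\theta)\ge\tfrac\mu2\|z-\theta\|^2,\qquad \mathrm{Err}_N(z)\le\tfrac9{2\mu}\|z-\theta\|^2,\qquad \|z-\theta_\star\|\le\tfrac3\mu\|\theta-\theta_\star\|.$$
Together with (8), this yields
$$\|\theta-\theta_\star\|^2\le C\,\mathrm{Err}_N(\theta),\qquad \mathrm{Err}_N(z)\le C\|\theta-\theta_\star\|^2.\tag{9}$$

The next lemma controls cancellations between queries to different players, which can be exact when $\tau=\pm1$.

**Lemma 2.** Let $V_i\subset\{x:x^i=0\}$ be subspaces with $\sum_i\dim V_i\le k$, and let $\alpha>0$. There are symmetric weights $\omega_{ij}\in[0,1]$, different from one on at most $k/\alpha$ unordered pairs, with the following property. Every vector $y$ in
$$\tilde V_i=\{(\omega_{ij}x^j)_j:x\in V_i\}$$
satisfies $(y^j)^2\le\alpha\|y\|^2$ for all $j$.

*Proof.* Write $V_i=\{(p_{ij}\cdot u)_j:u\in\mathbb R^{\dim V_i}\}$. For $a>0$, minimize the coercive function
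$$\sum_i\log\det Q_i+\alpha\sum_{i<j}t_{ij},\qquad Q_i=aI+\sum_je^{-t_{ij}}p_{ij}p_{ij}^\top,$$
over symmetric $t\ge0$. Let $\pi_{ij}=e^{-t_{ij}}p_{ij}^\top Q_i^{-1}p_{ij}$, so that $\sum_j\pi_{ij}\le\dim V_i$.

At a minimum, $\pi_{ij}+\pi_{ji}\le\alpha$, with equality if $t_{ij}>0$. Thus $t_{ij}>0$ for at most $k/\alpha$ pairs. By Cauchy–Schwarz, $e^{-t_{ij}}(p_{ij}\cdot u)^2\le\alpha\,u^\top Q_iu$. Take for $\omega$ a limit point of $(e^{-t_{ij}/2})$ as $a\to0$. ∎

### B.2 Analysis of the algorithm—Proof of Proposition 1

For the analysis, define $y_t^i$ by (3) for all players. We show that the empirical law of $(U^i,b^i,y_1^i,\dots,y_t^i)$ converges in $W_2$, in probability, to the law of $(U,B_0,B_{s_1},\dots,B_{s_t})$.

Each $\theta_t^i$ is a function of these variables that is almost surely continuous under the limit law and has linear growth. We may therefore add to $A$ an independent $\mathcal N(0,(1+\tau)/n)$ diagonal. Its norm tends to zero, so by induction it changes the iterates by $o_P(1)$. The resulting matrix $W$ satisfies
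$$n\operatorname{Cov}(y\cdot Wx,\ y'\cdot Wx')=(y\cdot y')(x\cdot x')+\tau(y\cdot x')(x\cdot y').$$

**Conditioning.** Build $f_1,f_2,\dots$ successively, orthonormal for $\langle\cdot,\cdot\rangle_n$, with $\theta_{l-1}\in\operatorname{span}(f_1,\dots,f_l)$. Let $\Pi_l$ project onto this span. For fixed $f$'s, the quantities
$$(I-\Pi_l)Wf_l,\qquad\langle f_l,Wf_l\rangle_n,\qquad\langle f_j,Wf_l\rangle_n-\tau\langle f_l,Wf_j\rangle_n\quad(j<l)$$
are uncorrelated with $Wf_1,\dots,Wf_{l-1}$. By (G3), the first is conditionally $\mathcal N(0,I-\Pi_l)$, and the others are $O_P(n^{-1/2})$.

Complete the first with external noise to a standard Gaussian vector $g_l$, independent of the past. Then $\langle f_l,Wf_j\rangle_n=\langle f_l,g_j\rangle_n$ for $j<l$, while $\langle f_l,g_j\rangle_n=o_P(1)$ for $j\ge l$. With $c_t^l=\langle f_l,\theta_{t-1}\rangle_n$, we obtain
$$W\theta_t=\sum_{l\le t+1}c_{t+1}^lg_l+\tau\sum_{l\le t}\langle g_l,\theta_t\rangle_n\,f_l+o_P(1).\tag{10}$$

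**Induction.** Suppose that for $u,u'\le t$,
$$y_u=b-\sum_lc_u^lg_l+o_P(1),\qquad c_u\cdot c_{u'}\to s_{\min(u,u')}.$$
This is vacuous for $t=0$. The empirical law of $(U,b,g_1,g_2,\dots)$ converges to that of $(U,B_0,\zeta)$, where $\zeta$ is an independent standard Gaussian vector. Arguing outcome by outcome along subsequences, we may assume that the bounded vectors $c_u$ converge, and we use the same notation for their limits.

The variables $B_0-c_u\cdot\zeta$ then have the law of $B_{s_u}$, jointly with $(U,B_0)$. This gives the empirical limit at step $t$. It also gives
$$\langle\theta_u,\theta_{u'}\rangle_n\to\mathbb E[M_{\sigma_u}M_{\sigma_{u'}}]=s_{\min(u,u')+1}\qquad(u,u'\le t),$$
which is the second hypothesis at step $t+1$.

Next, $(\langle g_l,\theta_t\rangle_n)_l\to\mathbb E[\zeta M_{\sigma_t}]$. We claim that this vector equals $-\sum_u\chi_{t,u}c_u$. Both vectors lie in the span of $c_1,\dots,c_t$. Their inner products with $-c_{u'}$ agree, because
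$$\mathbb E[(B_{s_{u'}}-B_0)M_{\sigma_t}]=\mathbb E\int_0^{\min(s_{u'},\sigma_t)}D_s\,ds=\mathbb E[D\min(s_{u'},\sigma_t)]=\sum_u\chi_{t,u}\min(s_{u'},s_u).$$
The second sum in (10) is therefore $-\sum_u\chi_{t,u}\theta_{u-1}+o_P(1)$. Substituting into (3) closes the induction. Convergence of $|\mathcal P_t|/n$ follows as well.

**Identification of the equilibrium.** Append full steps to the design. During these steps, $e_t=\Phi(e_{t-1})\le\lambda e_{t-1}$, and from the second one on, $y_t=b-A\theta_{t-1}-\tau\chi\theta_{t-2}$. The point $z=\eta(y_t)$ satisfies
$$A(z-\theta_{t-1})+\tau\chi(z-\theta_{t-2})\in\partial r(z)+Az-b.$$
By the empirical limit, the left side has squared $n$-norm at most $Ce_{t-2}+o_P(1)$. By (8), so does $z-\theta_\star$. The coordinates of $z$ converge empirically to $\eta(B_{s_t})$, which tends to $M_q$ in $L^2$ as $t\to\infty$. Hence $\theta_\star$ converges empirically to $M_q=\eta(Y)$, jointly with $b$ and the iterates of the original design. ∎

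### B.3 What an algorithm can know about one player

**Outline.** Lemma 3 shows that $\theta_\star^i$ is nearly a function of one Gaussian variable $Y_i$. After revealing a noisy copy of the rest of the game, $Y_i$ has an exactly Gaussian posterior. We bound its variance from below by constructing a perturbation of $X$ that moves $Y_i$ and changes no answer of the oracle.

Let $X'$ be an independent copy of $X$, let $\delta=n^{-1/20}$, and put $\Xi_i=(X+\delta X')^{(i)}$. Take $\theta_\star(\Xi_i,b^{(i)})$, set its $i$-th coordinate to zero, and rescale it to a vector $z_i$ with $\|z_i\|_n^2=q$. If it vanishes, choose any fixed such vector. Define
$$Y_i=b^i-(Az_i)^i .$$
Since $z_i$ is independent of $b^i$ and of row and column $i$ of $X$, we have $Y_i\sim\mathcal N(0,1+q)$ exactly.

**Lemma 3.** We have $\mathbb E\|z_i-\theta_\star\|_n^2\to0$ and $\mathbb E(\theta_\star^i-\eta(Y_i))^2\to0$. For $i\neq j$, the variables $Y_i$ and $Y_j$ are asymptotically independent.

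*Proof.* With probability tending to one, the modified game satisfies (7), and $\theta_\star$ has a residual in that game of norm at most
$$3\delta\|\theta_\star\|+|(A\theta_\star)^i|+3|\theta_\star^i|+|b^i|.$$
The last three terms are $O_P(1)$ by exchangeability. The first claim follows from (8), from $\|\theta_\star\|_n^2\to q$, and from boundedness.

Build $z_{ij}$ in the same way with both $i$ and $j$ erased. The difference $z_i-z_{ij}$ is independent of row $i$ of $A$ and tends to zero in mean square $n$-norm. Replacing $z_i$ and $z_j$ by $z_{ij}$ thus changes $Y_i$ and $Y_j$ by $o_P(1)$, and makes them independent.

For the second claim, let $L=L_i(z_i)/\sqrt n$ and move $(X,b)$ in the direction $(L,q\mathbf e_i)$. This moves $A$ in the direction $(\mathbf e_iz_i^\top+\tau z_i\mathbf e_i^\top)/n$. By (8), in the interior of (7) the equilibrium moves at speed at most
$$\nu^{-1}\big\|(\langle z_i,\theta_\star\rangle_n-q)\,\mathbf e_i+\tau\theta_\star^iz_i/n\big\|=o_P(1).$$
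The speed is at most $C$ everywhere. Gaussian integration by parts, conditionally on $(X^{(i)},X',b^{(i)})$, gives
$$\mathbb E\big[\theta_\star^i\big((Az_i)^i+qb^i\big)\big]\to0 .$$
Proposition 1 and exchangeability give $\mathbb E[\theta_\star^ib^i]\to\mathbb E[B_0\eta(Y)]=\chi$. Hence $\mathbb E[\theta_\star^iY_i]\to(1+q)\chi=\mathbb E[Y\eta(Y)]$.

Let $(V,Y)$ be a weak limit point of $(\theta_\star^i,Y_i)$. Then $V$ has the law of $\eta(Y)$, and $\mathbb E[VY]=\mathbb E[\eta(Y)Y]$. Let $F$ be an antiderivative of $\eta$ and $F^*$ its convex conjugate. The non-negative variable $F(Y)+F^*(V)-VY$ has mean zero, so $V=\eta(Y)$. Convergence of second moments upgrades this to convergence in $L^2$. ∎

Now fix an algorithm with at most $k=O(n)$ queries, and let it idle until step $k$ once it stops. Let $\mathcal F_t$ be generated by $b$, the seed and the answers up to step $t$. Put
$$m_t=\mathbb E[\theta_\star\mid\mathcal F_t],\qquad v_t=\theta_\star-m_t,\qquad\mathcal E_t=\mathbb E[\|v_t\|_n^2\mid\mathcal F_t],$$
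with the conventions $m_{-1}=0$, $v_{-1}=\theta_\star$ and $\mathcal E_{-1}=q$. Let
$$V_{i,t}=\operatorname{span}\{x_u^{(i)}:u\le t,\ i\in\mathcal P_u\}.$$
This subspace is $\mathcal F_{t-1}$-measurable.

**Lemma 4.** With probability tending to one, the following hold uniformly over $0\le t\le k$.

- (a) $\|v_t\|_n^2=\mathcal E_t+o(1)$ and $\langle m_t,v_t\rangle_n=o(1)$.
- (b) $\mathcal E_u\ge\mathcal E_t-o(1)$ for $u\le t$, and $\|\hat\theta-\theta_\star\|_n^2\ge\mathcal E_k-o(1)$.
- (c) For all $i$ and $E\subset[n]$ with $|E|\le n^{3/4}$ and $\dim V_{i,t+1}\le n^{3/4}$, the projection of $v_t$ onto $V_{i,t+1}+\mathbb R^E$ has $n$-norm at most $n^{-1/10}$.

*Proof.* By (G1), (G3) and the Lipschitz property of $\theta_\star$, every $\mathcal F_t$-measurable unit vector $y$ satisfies
$$\mathbb P(|y\cdot v_t|>n^{2/5}/2)\le2e^{-cn^{4/5}}.$$
For (c), take a $1/2$-net of the unit sphere of each subspace. The union bound has $\exp(O(n^{3/4}\log n))$ terms.

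Given $\mathcal F_t$, the function $\|v_t\|_n^2$ is $C/\sqrt n$-Lipschitz in $X$, which gives the first part of (a). For the second part, take $y$ along $m_t$. If $x$ is $\mathcal F_t$-measurable and $y$ lies along $x-m_t$, then $\|x-\theta_\star\|^2\ge\|v_t\|^2-(y\cdot v_t)^2$. Taking $x=m_u$ and $x=\hat\theta$ gives (b). ∎

**Proposition 2.** Let $T\le k$ be a stopping time. Let $t_i$ be the last step up to $T$ at which $i$ is queried, with $t_i=0$ if there is none. Let $\bar w_i\in[0,q]$ be $\mathcal F_T$-measurable, with
$$\mathbb P(\bar w_i\le\mathcal E_{t_i-1}\text{ for all }i)\to1 .$$
Then we can write $Y_i=h_i+\sqrt{w_i}\,\xi_i$, where $\xi_i$ is standard Gaussian and independent of $(\mathcal F_T,h_i,w_i)$, and
$$0\le w_i\le\bar w_i,\qquad\frac1n\sum_i\mathbb E(\bar w_i-w_i)\to0 .$$
Consequently, uniformly over events $H\in\mathcal F_T$,
$$\mathbb E[\mathbf 1_H\mathcal E_T]\ge\frac1n\sum_i\mathbb E[\mathbf 1_H\Psi(h_i,w_i)]-o(1).\tag{11}$$

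*Proof.* **A Gaussian posterior.** Let $V_i=V_{i,T}$ and $\mathcal S=\sum_iL_i(V_i)$. By (G3), given $\mathcal F_T$, the matrix $X$ is standard Gaussian on a translate of $\mathcal S^\perp$. Given also $\Xi_i$, it is Gaussian there with precision form $\|N\|_F^2+\delta^{-2}\|N^{(i)}\|_F^2$.

Under this conditioning $z_i$ is known, so $Y_i$ is Gaussian. Its variance is
$$\hat w_i=\sup_{N\perp\mathcal S}\Big\{\tfrac2{\sqrt n}\langle L_i(z_i),N\rangle-\|N\|_F^2-\delta^{-2}\|N^{(i)}\|_F^2\Big\}.\tag{12}$$
This identity holds outcome by outcome, so the test matrix $N$ may depend on anything.

**An invisible perturbation.** Work on the event of Lemma 4, and put $N_i=L_i(v_{t_i-1})/\sqrt n$. Apply Lemma 2 with $\alpha=n^{-1/2}$, and let $E_i=\{j\ne i:\omega_{ij}\ne1\}$. All but $o(n)$ players have $|E_i|\le n^{3/4}$ and $\dim V_i\le n^{3/4}$. We call them regular.

Take an orthonormal basis $(f_{jl})_l$ of each $\tilde V_j$. Lemma 2 gives $\sum_l(f_{jl}^i)^2\le\alpha$ for all $i,j$. By (6), the Gram matrix of the matrices $L_j(f_{jl})$ is $I+\Gamma$, where
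$$\|\Gamma\|_F^2\le\sum_{i\ne j}\Big(\sum_l(f_{il}^j)^2\Big)\Big(\sum_l(f_{jl}^i)^2\Big)\le\alpha k.$$
So at most $4\alpha k$ of its eigenvalues are below $1/2$. Let $\tilde\Pi$ project onto the span of the $L_j(f_{jl})$. There is then a projection $\Pi_0$ of rank $O(\sqrt n)$ such that, for every $N$,
$$\|\tilde\Pi N\|_F^2\le\|\Pi_0N\|_F^2+2\sum_{j,l}\langle N,L_j(f_{jl})\rangle^2.\tag{13}$$

We apply (13) to $N_i$ for a regular player $i$.

- The terms with $j=i$ sum to at most $n^{-1/5}$. This follows from Lemma 4(c), since $\tilde V_i\subset V_{i,t_i}+\mathbb R^{E_i}$. There are no such terms if $t_i=0$.
- By (6), the terms with $j\ne i$ sum to at most $\alpha\|v_{t_i-1}\|_n^2\le C\alpha$.
- The last bound in (6) gives $\|\sum_iN_i\otimes N_i\|_{\rm op}\le C$. Hence $\sum_i\|\Pi_0N_i\|_F^2\le C\sqrt n$, and $\|\Pi_0N_i\|_F^2\le n^{-1/5}$ for all but $o(n)$ players.

Thus $\|\tilde\Pi N_i\|_F^2\le Cn^{-1/5}$ for all but $o(n)$ players. For such a regular player, define the entrywise product
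$$N=\omega\circ(N_i-\tilde\Pi N_i).$$
Since $\omega$ is symmetric, $\omega\circ L_j(V_j)=L_j(\tilde V_j)$. Therefore $N\perp\mathcal S$ exactly.

Since $N_i^{(i)}=0$, we have $\delta^{-2}\|N^{(i)}\|_F^2\le Cn^{-1/10}$. Moreover, $\|N_i-\omega\circ N_i\|_F$ is at most the $n$-norm of $v_{t_i-1}$ restricted to $E_i$. This is uniformly $o_P(1)$, by Lemma 4(c) if $t_i\ge1$, and by the $W_2$ convergence in Proposition 1 if $t_i=0$. So $\|N-N_i\|_F=o_P(1)$, and (12) gives
$$\hat w_i\ge2\langle z_i,v_{t_i-1}\rangle_n-\|v_{t_i-1}\|_n^2-o_P(1)\ge\mathcal E_{t_i-1}-C\|z_i-\theta_\star\|_n-o_P(1).$$
The last step uses Lemma 4(a), or $\|\theta_\star\|_n^2\to q$ when $t_i=0$. By Lemma 3 and boundedness, $\frac1n\sum_i\mathbb E(\bar w_i-\hat w_i)_+\to0$.

**Conclusion.** Set $w_i=\min(\bar w_i,\hat w_i)$. Using external randomness, split the conditionally Gaussian variable $Y_i$ into conditionally independent parts $h_i$ and $\sqrt{w_i}\,\xi_i$, of variances $\hat w_i-w_i$ and $w_i$. Since $m_T$ is $\mathcal F_T$-measurable,
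$$\mathbb E[\mathbf 1_H(\eta(Y_i)-m_T^i)^2]\ge\mathbb E[\mathbf 1_H\Psi(h_i,w_i)].$$
Averaging over $i$ and applying Lemma 3 gives (11). ∎

### B.4 Fixed schedules—Proof of Theorem 1 and Corollary 1

**One step.** Suppose that in Proposition 2 the $\bar w_i$ are deterministic, or that $r$ is quadratic. We claim that
$$\mathcal E_T\ge\frac1n\sum_i\Phi(\bar w_i)-o_P(1).\tag{14}$$
Let $H$ be the event that $\mathcal E_T$ falls below this average by a fixed amount. Suppose that $\mathbb P(H)\ge c$ along a subsequence. If $r$ is quadratic, then $\Psi(h,w)=\Phi(w)=\lambda w$, and (11) is contradicted.

Otherwise, draw $i$ uniformly, condition on $H$, and take a weak limit $(Y,h,w,\xi)$ of $(Y_i,h_i,w_i,\xi_i)$. The $Y_i$ are asymptotically pairwise independent and the $\bar w_i$ are deterministic. By Chebyshev's inequality, $Y\sim\mathcal N(0,1+q)$ is therefore independent of $w$.

Also $Y=h+\sqrt w\,\xi$, with $\xi$ independent of $(h,w)$. Dividing conditional characteristic functions shows that $h\sim\mathcal N(0,1+q-w)$ given $w$. Thus $\mathbb E\Psi(h,w)=\mathbb E\Phi(w)$. Since $\Psi$ is bounded and continuous, (11) is again contradicted.

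**Lower bounds.** In part 3, all $t_i$ equal $T$. Iterating (14) from $T=0$ and using Lemma 4(b) proves the bound.

In parts 1 and 2, split batches into single queries and pad the run to $\lfloor\rho n\rfloor$ queries. For an oblivious algorithm, condition on its schedule. Define
$$\underline e(\rho')=\sup\{a:\mathbb P(\mathcal E_{\lfloor\rho'n\rfloor}\ge a)\to1\}\quad(0\le\rho'\le\rho),$$
with $\underline e=q$ on the negative numbers and $\underline e=0$ beyond $\rho$. By Lemma 4(b), $\underline e$ is non-increasing.

Fix $\rho'\in[0,\rho]$ and $\Delta>0$. Apply (14) with $T=\lfloor\rho'n\rfloor$ and
$$\bar w_i=\Big(\underline e\big(\Delta\lceil t_i/(n\Delta)\rceil\big)-\Delta\Big)_+ ,$$
or $\bar w_i=q$ if $t_i=0$. These values are admissible by Lemma 4(b), since only finitely many grid points occur.

Give player $i$ the age $(T-t_i)/n$, or $\infty$ if $t_i=0$. The non-zero $t_i$ are distinct. So for any schedule, the empirical law of the ages stochastically dominates the uniform law on $\{0,\frac1n,\dots,\frac{n-1}n\}$. For uniform sampling, bounded differences and Borel–Cantelli show that it converges almost surely to the exponential law, with the mass beyond $\rho'$ moved to $\infty$. In each case,
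$$\underline e(\rho')\ge\mathbb E\,\Phi\big((\underline e(\rho'-Z+\Delta)-\Delta)_+\big).$$
Let $\Delta\to0$. Since $\underline e$ is continuous almost everywhere, it is a supersolution of (4) on $(-\infty,\rho]$. Iterating the order-preserving contraction gives $\underline e\ge e$ there. Lemma 4(b) completes the lower bounds.

**Upper bounds.** Full steps give $e_t=e_{\rm full}(t)$.

For the cyclic order, let $\Delta=1/p$ for an integer $p$, and set $J_t=1$ when $t\equiv\lceil pU\rceil\pmod p$. This visits the players cyclically, in the order of their labels. For uniform sampling, let each step use a Poisson$(\Delta n)$ number of consecutive draws. The indicators are then independent Bernoulli$(1-e^{-\Delta})$ variables.

In both cases (2) reads
$$e_t=\mathbb E\,\Phi(e_{t-\lceil Z/\Delta\rceil}),$$
with $e_u=q$ for $u<0$. The solution of (4) is Lipschitz on $[0,\infty)$, and $\Phi$ is a contraction. Hence $\sup_t|e_t-e(t\Delta)|=O(\Delta)$. Apply Proposition 1 with $\lfloor\rho/\Delta\rfloor-1$ steps. ∎

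**Proof of Corollary 1.** We have $\Phi(w)\le\lambda w$ and $\Phi(w)\sim\lambda w$ at zero. The recursion $e_{\rm full}(t+1)=\Phi(e_{\rm full}(t))$ gives the exponential rate $\log(1/\lambda)$. The equation $e_{\rm unif}'=\Phi(e_{\rm unif})-e_{\rm unif}$ gives the rate $1-\lambda$.

For the cyclic order, let $\lambda\varphi(x)=1$. Then $q\min(1,e^{-x\rho})$ is a supersolution of (4), so it bounds $e_{\rm cyc}$ from above. Conversely, take $\lambda'<\lambda$ and $\lambda'\varphi(x')=1$. Eventually $\Phi(e_{\rm cyc})\ge\lambda'e_{\rm cyc}$. The function $e_{\rm cyc}$ is continuous and positive, so it exceeds some $ce^{-x'\rho}$ on a late unit interval. Equation (4) excludes a first crossing afterwards. Letting $\lambda'\to\lambda$ gives the rate $x$.

The comparisons follow from $\varphi(x)<e^x$, from $1-\lambda<\log(1/\lambda)$, from $\varphi(x)<1/(1-x/2)$ on $(0,2)$, and from $\varphi(x)=1+x/2+O(x^2)$. ∎

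### B.5 Adaptive schedules—Proof of Theorem 2

By (9), the two accuracy criteria differ by a constant factor in $\varepsilon$ and at most $n$ queries. It suffices to treat the distance.

**The problem (5).** Let $\psi(a)=\inf_{x>0}\{1/x+a\varphi(x)\}$. For $a>0$, the minimizer $x_a$ solves $a(1+(x-1)e^x)=1$. It decreases continuously from $\infty$ to $0$, and $a\varphi(x_a)\le\psi(a)\le1+2a$. Set $x_0=\infty$.

As $\Lambda$ grows, $\mathbb E[D^2\varphi(x_{\Lambda D^2})]$ decreases continuously from $\infty$ to $\lambda<1$. Choose $\Lambda$ at which it equals one. The Lagrangian bound then shows that $x(D)=x_{\Lambda D^2}$ solves (5), and that
$$C_\star=\mathbb E\,\psi(\Lambda D^2)-\Lambda.\tag{15}$$

**Upper bound.** Fix $\gamma\in(0,1)$ and let $\tilde x(D)=(1-\gamma)\min\{x(D),1/\gamma\}$. This function is continuous, and is bounded above and away from zero on bounded sets. It satisfies the constraint of (5) strictly.

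Start with $t_0$ full steps. They reveal $\hat D=D_{s_{t_0}}$, which tends to $D$ in $L^2$ as $t_0\to\infty$. Put $p=\lfloor\tilde x(\hat D)/\Delta\rfloor$. For large $t_0$ and small $\Delta$, we have $p\ge1$ and
$$e^\Delta\,\mathbb E[D^2\varphi(p\Delta)]\le1,\qquad\mathbb E\frac1{p\Delta}\le\frac{C_\star+2\gamma}{1-\gamma}.$$
Choose $\Delta$ so that $\tilde x(\hat D)/\Delta$ has no atom at an integer. For $t>t_0$, set $J_t=1$ when $t\equiv\lceil pU\rceil\pmod p$. This is a design.

Given $B$, the number $a$ of steps since the last query is stochastically at most uniform on $\{0,\dots,p-1\}$. Thus $\mathbb E[e^{\Delta a}\mid B]\le\varphi(p\Delta)$. By Jensen's inequality,
$$e_t=\mathbb E\int_{\sigma_t}^qD_s^2\,ds\le\mathbb E[D^2(q-\sigma_t)]=\mathbb E[D^2e_{t-1-a}].$$
Induction gives $e_t\le qe^{-\Delta(t-t_0)}$. Each step after $t_0$ costs $\mathbb E[1/p]$ queries per player. Proposition 1 therefore gives
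$$\limsup_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}\le\frac{C_\star+2\gamma}{1-\gamma}.$$
Now let $\gamma\to0$.

For the lower bound, we need to linearize $\Psi$ even when the variance $w$ is correlated with $Y$.

**Lemma 5.** There is a non-decreasing function $\vartheta$, tending to zero at zero, with the following property. Suppose that $Y=h+\sqrt w\,\xi\sim\mathcal N(0,1+q)$, where $0\le w\le\bar w$ for a constant $\bar w\in(0,q]$, and $\xi$ is standard Gaussian and independent of $(h,w,\mathbf 1_H)$. Then
$$\mathbb E[\mathbf 1_H\Psi(h,w)]\ge\mathbb E[\mathbf 1_H\,w\,\eta'(Y)^2]-\bar w\,\vartheta(\bar w).$$

*Proof.* Let $Y'=h+\sqrt w\,\xi'$, with $\xi'$ an independent copy of $\xi$. Let $Q$ be the difference quotient of $\eta$ between $Y$ and $Y'$, with $Q=\eta'(Y)$ if they coincide. The left side equals
$$\mathbb E[\mathbf 1_H\,w\,Q^2(\xi-\xi')^2/2].$$
Let $Q_0$ be the difference quotient between $h-\bar w^{1/4}$ and $h+\bar w^{1/4}$.

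The law of $Y$ is fixed, and $\eta$ is almost surely differentiable at $Y$. Both $Y'-Y$ and $h-Y$ are $O_P(\bar w^{1/2})$. So the bounded variables $Q-\eta'(Y)$ and $Q_0-\eta'(Y)$ tend to zero in probability as $\bar w\to0$, uniformly over all such decompositions. Replace $Q$ by $Q_0$, integrate out $(\xi,\xi')$, and replace $Q_0$ by $\eta'(Y)$. Each replacement costs $o(\bar w)$. ∎

**Lower bound.** Suppose that $\rho n$ queries achieve accuracy $\varepsilon$ with probability tending to one. Fix $R,\Delta>0$ and $\varepsilon_0\in(2\varepsilon,q]$. Let $\varepsilon_l=\varepsilon_0e^{-l\Delta}$, and let $l_*$ be the last index with $\varepsilon_{l_*}\ge2\varepsilon$.

Let $T_l$ be the first step at which $\mathcal E_t\le\varepsilon_l$, or $k$ if there is none. By Lemma 4(b), the event $H_l=\{\mathcal E_{T_l}\le\varepsilon_l\}$ has probability tending to one for each $l\le l_*$.

Let $a_i(l)$ be the largest $a\in\{0,\dots,l\}$ such that player $i$ is not queried during $(T_{l-a},T_l]$. At time $T_l$, we then have $t_i-1<T_{l-a_i(l)}$, and so $\mathcal E_{t_i-1}\ge\varepsilon_{l-a_i(l)}$. Proposition 2 therefore applies with
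$$\bar w_i=\varepsilon_l\,e^{\min(\Delta a_i(l),R)}\le\min(\varepsilon_0,\varepsilon_le^R).$$
Put $d_i=\eta'(Y_i)$. This variable has the law of $D$ and does not depend on $l$. Combine (11) on $H_l$ with Lemma 5, and divide by $\varepsilon_l$:
$$\frac1n\sum_i\mathbb E\big[d_i^2\,e^{\min(\Delta a_i(l),R)}\big]\le1+e^R\vartheta(\varepsilon_0)+o(1).\tag{16}$$

It remains to count queries. Define
$$\psi_R(c)=\inf_{x>0}\frac1x\Big(1+c\int_0^xe^{\min(u,R)}du\Big).$$
This increases to $\psi(c)$ as $R\to\infty$. Indeed, truncation has no effect for $x\le R$, and the expression is at least $c\varphi(R)$ for $x>R$.

If player $i$ receives $k_i$ queries, the sequence $a_i(0),\dots,a_i(l_*)$ consists of at most $k_i+1$ runs of the form $0,1,\dots,p-1$. For each run and every $c\ge0$,
$$1+c\,e^\Delta\Delta\sum_{a<p}e^{\min(\Delta a,R)}\ge1+c\int_0^{p\Delta}e^{\min(u,R)}du\ge p\Delta\,\psi_R(c).$$
Take $c=\Lambda d_i^2$, sum over the runs, average over the players, and take expectations. Using (16) and letting $n\to\infty$ gives
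$$\rho+1\ge(l_*+1)\Delta\,\Big[\mathbb E\,\psi_R(\Lambda D^2)-\Lambda e^\Delta\big(1+e^R\vartheta(\varepsilon_0)\big)\Big].$$

As $\varepsilon\to0$, we have $(l_*+1)\Delta\sim\log(1/\varepsilon)$. The bracket is therefore a lower bound on $\liminf K(\varepsilon)/\log(1/\varepsilon)$. Let $\varepsilon_0\to0$, then $\Delta\to0$, and then $R\to\infty$. By (15), the bracket tends to $C_\star$. ∎
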